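# A Logarithmic Approximation for Task Allocation with Metric Intranode Costs on Multicore Clusters with Few Node Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** The new task allocation problem (NTAP) assigns $n$ tasks to the nodes of a multicore cluster so as to minimize the sum of execution, internode, and intranode costs. We give a randomized polynomial-time $O(\log n)$-approximation under two assumptions: the intranode costs satisfy the triangle inequality, and the nodes belong to a fixed number of types. The number of nodes is part of the input, and no extra node is used. The internode costs, and the execution cost of each task on each type, are arbitrary nonnegative numbers. The ratio matches the best published one for metric min-sum clustering, the special case with neither execution nor internode costs. For uniform intranode costs, we obtain the same ratio with any number of types. In general, if either assumption is dropped, it is NP-complete to decide whether the optimum is zero.

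## 1. Introduction

On a multicore cluster, both separating and colocating two tasks have a price. Tasks on different nodes exchange data over the network, while tasks on one node compete for caches, memory, and locks. The classical task allocation problem counts only execution and network costs. Yang [1] added an intranode cost for each pair of tasks sharing a node, called the result the NTAP, and asked how this cost affects complexity.

When both communication costs are uniform and the intranode cost is the larger, the NTAP is a convex cost flow problem [1, Theorem 3]. Polynomial solvability is also asserted in [1, Theorem 4] for nonuniform costs, but this cannot hold unless P = NP (see Section 5). Two questions therefore remain: (1) what structure of the intranode cost allows provably good allocations, and (2) does that structure suffice when the communication graph is arbitrary?

We show that the triangle inequality suffices when the cluster has few hardware types. With $r$ node types and metric intranode costs, a randomized algorithm achieves ratio $O(r\log n)$ in time $n^{O(r)}$ times a polynomial in the input length. Examples of metric costs are uniform costs, additive contention $a_i+a_j$, and the size of the symmetric difference of two working sets.

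The difficulty is to respect the number of nodes and the communication graph simultaneously. Dynamic programming on a tree embedding can count nodes but cannot account for an unrelated graph. Rounding methods for graph cuts keep neighbors together but do not control the number of nodes. We draw a solution of a dynamic program from a linear program, and then repair it by majority votes in nested groups of tasks. The repair moves tasks only to nodes already in use.

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 proves the approximation results. Section 5 examines the assumptions, and Section 6 concludes.

## 2. Related Work

The relevant results fall into three classes, according to which part of the NTAP they omit.

The first class omits the intranode cost. Stone [2] solved the case of two processors by minimum cut. For any number of processors the problem is uniform metric labeling, for which Kleinberg and Tardos [3] gave a 2-approximation. Fernandez de la Vega and Lamari [4] gave an approximation scheme for constant communication costs. Versions with capacities, which violate the capacities or fix the number of labels, are treated in [5–7].

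The second class keeps only a metric intranode cost, which gives min-sum clustering. Guttmann-Beck and Hassin [8] related this objective to distances from centers. Bartal, Charikar, and Raz [9] obtained ratio $O(\varepsilon^{-1}\log^{1+\varepsilon}n)$. Behsaz et al. [10] improved it to $O(\log n)$, the best published ratio that we know of. Constant ratios are possible with extra clusters [9] or discarded points [11].

The third class keeps both communication costs but has no execution costs and an unlimited supply of nodes. This is weighted correlation clustering, which has an $O(\log n)$-approximation [12, 13].

Lo [14] studied heuristics for a model with all three costs. We know of no earlier polylogarithmic guarantee that combines an arbitrary communication graph, metric intranode costs, and a given unbounded number of nodes, even when the nodes are identical.

Our use of tree embeddings and rounded sizes follows [9, 10], and the linear description of a dynamic program is from [15]. The random marks in Section 4.3 resemble consistent weighted sampling [16]. The new ingredients are the majority repair and the capacity rule (2), which keeps the dynamic program polynomial.

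## 3. Preliminaries

Let $T$ be a set of $n\ge2$ tasks. There are $m_t\ge1$ nodes of type $t$, for $1\le t\le r$, and $t(q)$ denotes the type of node $q$. Task $j$ costs $e_{jt}$ to execute on type $t$. A pair $\{i,j\}$ costs $c_{ij}$ if separated and $I_{ij}$ if colocated. All costs are nonnegative rationals, $c$ and $I$ are symmetric, and $I_{jj}=0$. An assignment $Z=(z_j)$ of tasks to nodes has cost $C(Z)=e(Z)+c(Z)+I(Z)$, where

$$
e(Z)=\sum_j e_{j,t(z_j)},\qquad c(Z)=\sum_{i<j:\,z_i\ne z_j}c_{ij},\qquad I(Z)=\sum_{i<j:\,z_i=z_j}I_{ij}.
$$

The minimum cost is OPT. We use $c(\cdot)$ and $I(\cdot)$ for partitions of $T$ as well. The *load* of a node is its number of tasks. As in [1], there is no hard bound on loads.

We call $I$ *metric* if $I_{ik}\le I_{ij}+I_{jk}$ for all $i,j,k$, with zero values allowed. Logarithms are to base 2, and a tree vertex counts as its own ancestor. We use three published results.

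**Fact 1** ([12, 13]). *A partition $\mathcal P$ of $T$, with any number of parts, such that $c(\mathcal P)+I(\mathcal P)\le O(\log n)\,\mathrm{OPT}$ can be computed in polynomial time.*

Indeed, give each pair the weight $|c_{ij}-I_{ij}|$ and the sign of $c_{ij}-I_{ij}$. The cost of a partition is then $\sum_{i<j}\min(c_{ij},I_{ij})$ plus its weight of disagreements. The cited algorithms minimize the latter within $O(\log n)$.

**Fact 2** ([3]). *Given probability vectors $x_j$ on a finite set, one can sample elements $a_j$ in expected polynomial time so that each $a_j$ has distribution $x_j$ and $\Pr[a_i\ne a_j]\le\|x_i-x_j\|_1$.*

**Fact 3** ([17]). *Let $I$ be metric with $1\le I_{ij}\le n^6$ for $i\ne j$. One can sample in polynomial time a rooted tree whose leaves are the tasks, all at depth $h=O(\log n)$, with the following property. Put $\ell_v=2^k$ for a vertex $v$ of height $k$, and $d_{ij}=\ell_{\operatorname{lca}(i,j)}$. Then $I_{ij}\le d_{ij}$, and $\mathbb E\,d_{ij}\le O(\log n)I_{ij}$ for $i\ne j$.*

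With this convention $d_{jj}=1$. We define $d(Z)$ in the same way as $I(Z)$.

## 4. Main Results

Section 4.1 estimates the cost of one node. Section 4.2 treats uniform intranode costs, and Section 4.3 proves the main theorem.

### 4.1. Intranode Cost of a Single Node

**Lemma 1.** *(a) For any matrix $d$ and nonempty $B\subseteq T$, some $o\in B$ satisfies*
$$|B|\sum_{j\in B}d_{jo}\le\sum_{i,j\in B}d_{ij}.$$

*(b) If $I$ is metric, $o\in T$, and all $\rho_j\ge0$, then*
$$\sum_{i<j}\rho_i\rho_jI_{ij}\le\Big(\sum_j\rho_j\Big)\sum_i\rho_iI_{io}.$$

*Proof.* For (a), average over $o\in B$. For (b), use $I_{ij}\le I_{io}+I_{jo}$. □

### 4.2. Approximation for Uniform Intranode Costs

**Theorem 2.** *If $I_{ij}=I_0$ for all $i\ne j$, then an assignment of expected cost $O(\log n)\,\mathrm{OPT}$ can be found in expected polynomial time, for any number of node types.*

*Proof.* (1) *Dividing the tasks.* We may assume $m_t\le n$. Take $\mathcal P$ from Fact 1. Let $A$ consist of the tasks in its singleton parts, and put $B=T\setminus A$. Then $I_0|B|\le2I(\mathcal P)$. Assign $A$ so as to minimize its execution and intranode costs, using the convex cost flow of [1, Theorem 3]. This costs at most OPT.

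(2) *Assigning $B$.* Let $\phi$ interpolate $\binom k2$ linearly between nonnegative integers. Over probability vectors $x_j$ on the nodes, for $j\in B$, minimize

$$
\sum_{j,q}e_{j,t(q)}x_{jq}+\frac12\sum_{i<j}c_{ij}\|x_i-x_j\|_1+I_0\sum_q\phi(X_q),\qquad X_q=\sum_jx_{jq}.
$$

This is a linear program of value at most OPT. Apply Fact 2 independently in each nonsingleton part of $\mathcal P$.

(3) *Bounding the cost.* The expected execution cost of $B$ equals the first term. The expected internode cost of the whole assignment is at most $c(\mathcal P)$ plus twice the second term. Since $X^2/2\le\phi(X)+X/2$, the expected intranode cost within $B$ is at most

$$
I(\mathcal P)+I_0\sum_qX_q^2/2\le2I(\mathcal P)+\mathrm{OPT}.
$$

Finally, integers $\alpha,\beta\ge0$ satisfy $\alpha\beta\le\binom\alpha2+\binom\beta2+\beta$. Hence the intranode cost between $A$ and $B$ is at most the intranode costs within them plus $I_0|B|$. The total is $O(\mathrm{OPT}+c(\mathcal P)+I(\mathcal P))$. □

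### 4.3. Approximation for Metric Intranode Costs

**Theorem 3.** *For the NTAP with metric intranode costs and $r$ node types, there is a randomized algorithm that always returns an assignment to the given nodes and, with probability at least $1/2$, returns one of cost $O(r\log n)\,\mathrm{OPT}$. Its expected running time is $n^{O(r)}$ times a polynomial in the input length.*

*Proof.* **(1) Normalizing the costs.** Assume $m_t\le n$. We may also assume that $r\le n$ and that $n$ exceeds an absolute constant. Otherwise, the at most $(rn)^n$ assignments can be enumerated within the stated time.

Steps (2)–(7) treat instances with $1\le I_{ij}\le n^6$ for $i\ne j$. For an absolute constant $K$, they produce $Z$ with

$$
\mathbb E\,C(Z)\le Kr\log n\,(\mathrm{OPT}+n). \tag{1}
$$

We first show that this suffices. If all costs vanish, there is nothing to do. Otherwise, guess a number $\theta$ as follows. If $\mathrm{OPT}>0$, it is the largest single cost paid by an optimal assignment. If $\mathrm{OPT}=0$, it is $n^{-4}$ times the least positive input cost. We try all the polynomially many candidates and keep the best assignment.

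Scale the costs so that $\theta=n^2$. For the correct guess, either $n^2\le\mathrm{OPT}\le n^4$, or $\mathrm{OPT}=0$ and every positive cost is at least $n^6$. For $i\ne j$, replace $I_{ij}$ by $\min\{\max\{I_{ij},1\},n^6\}$. This preserves the triangle inequality and raises the optimum by at most $\binom n2$.

By (1) and Markov's inequality, with probability at least $1/2$ the modified cost of $Z$ is at most

$$2Kr\log n\,(\mathrm{OPT}+n^2)<n^6.$$

Then $Z$ pays no truncated cost, so its original cost is at most its modified cost. This is at most $4Kr\log n\,\mathrm{OPT}$ in the first case. In the second case, the original cost is zero.

**(2) Building a dynamic program that ignores execution and internode costs.** Sample the tree of Fact 3. Put $L=\lceil\log n\rceil$, and call $1,2,4,\dots,2^L$ the *sizes*. Let $b$ be the least power of two with $b\ge\sqrt L$. For $1\le s\le2^L$, let $\bar s$ be the least power of $b$ that is at least $s$. Then $\bar s\le bs$, and rounding $s$ up to a size does not change $\bar s$.

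A *category* is a pair $\kappa=(t,\sigma)$, where $t$ is a type and $\sigma=\bar s$ for some size $s$. The number of categories is

$$N=O(r\log n/\log\log n).$$

The program sweeps the tree upward. Each task chooses a category and waits to be served at one of its ancestors. Nodes are opened at tree vertices and given sizes. A node of size $s$ opened at $u$ has *weight* $s^2\ell_u$.

The sweep consists of *steps*. Each leaf has a start step. At an internal vertex, a balanced binary tree of merge steps combines the results of its children. At every vertex $v$ there follows a chain of service steps $(v,s)$, one for each size in increasing order. The steps form a rooted tree with at most $H=O(\log^2n)$ steps on any path to the root.

Call a nonnegative integer *short* if it has at most $\lceil\log H\rceil+2$ significant binary digits, not counting trailing zeros. For an integer $k\ge0$, let $\operatorname{up}(k)$ be the least short integer that is at least $k$. Then $\operatorname{up}(k)\le(1+\frac1{2H})k$.

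A *state* describes the work done at and below a step. It consists of:

- the number $k_t\le m_t$ of opened nodes of each type $t$;
- for each type $t$ and size $s$, the largest weight $W_{ts}$ of an opened node of type $t$ and size at most $s$, or zero if there is none;
- for each category $\kappa$, a short integer $D_\kappa\le2n$, which bounds the number of waiting tasks of that category.

The steps act as follows.

- A start step chooses a category $\kappa$ and sets $D_\kappa=1$. All other entries are zero.
- A merge step adds the entries $k_t$, takes maxima of the entries $W_{ts}$, and applies $\operatorname{up}$ to the sums of the entries $D_\kappa$.
- A service step $(v,s)$ chooses integers $y_t\ge0$ and $0\le\mu_t\le2n$ for each type. It opens $y_t$ nodes of type $t$ and size $s$ at $v$, and updates $k$ and $W$. It requires
$$
\mu_t\le4sy_t+\frac{2W_{ts}}{s\ell_v}. \tag{2}
$$
For $\kappa=(t,\bar s)$, it replaces $D_\kappa$ by $\operatorname{up}(\max\{D_\kappa-\mu_t,0\})$. Its cost is $s\ell_v\sum_t\mu_t$.

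Start and merge steps cost nothing. A *transition* of a step specifies its input states, its choices, and the resulting valid output state. At the last step we allow only outputs with $D=0$. A *run* is a consistent choice of one transition for every step, and its cost is the sum of their costs.

There are at most $(n+1)^r$ vectors $k$. For each type, $(W_{ts})_s$ is a nondecreasing sequence of length $L+1$ over $2L+h+2$ possible values. There are at most $2^{3L+h+3}=n^{O(1)}$ such sequences. Each $D_\kappa$ has $O(\log^3n)$ possible values, so there are $(\log n)^{O(N)}=n^{O(r)}$ vectors $D$. Thus there are $n^{O(r)}$ transitions in all.

**(3) Transforming a run into an assignment.**

*Claim A. From a run one can compute an assignment $Z^0$, and a size $s_q$ and center $o_q\in T$ for each used node $q$, such that:*

1. *the load of $q$ is at most $12s_q$;*
2. *a task of category $(t,\sigma)$ is on a node $q$ of type $t$ with $s_q\le\sigma$;*
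3. *$\sum_q s_q\sum_{j:z^0_j=q}I_{j,o_q}$ is at most the cost of the run.*

Execute the run with actual tasks. At step $(v,s)$, serve $\mu_t$ waiting tasks of category $(t,\bar s)$, or all of them if there are fewer. By induction, $D_\kappa$ bounds the number waiting, so every task is eventually served.

Put up to $4s$ of the served tasks on each of the $y_t$ new nodes. By (2), at most $2W_{ts}/(s\ell_v)$ remain. Put these on a node that attains $W_{ts}$. Such a node has type $t$ and size at most $s$, and was opened in the subtree of $v$. This proves property 2.

A node $q$ opened at $u$ receives at most

$$
4s_q+\sum_{v\text{ ancestor of }u}\ \sum_{\text{sizes }s\ge s_q}\frac{2s_q^2\ell_u}{s\ell_v}\le12s_q
$$

tasks, because both sums are geometric. Let $o_q$ be any leaf below $u$. A task $j$ sent to $q$ at step $(v,s)$ lies below $v$, as does $o_q$. Hence $s_qI_{j,o_q}\le s\ell_v$, and summing proves property 3.

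**(4) Transforming an assignment into a run.**

*Claim B. For every assignment $Z$ there is a run of cost at most $40d(Z)+20n$ in which a task on a node of type $t$ and load $k$ has category $(t,\bar k)$.*

Round each positive load up to a size, and choose a center for each used node by applying Lemma 1(a) to $d$. Let $s_j$ be the size of the node of task $j$. Let $v_j$ be the lowest common ancestor of $j$ and that node's center. Then

$$
\sum_js_j\ell_{v_j}\le4d(Z)+2n. \tag{3}
$$

We treat the nodes of each type $t$ and size $s$ separately. Divide their tasks with $v_j=v$ into *batches of $v$*, all containing exactly $s$ tasks except possibly one smaller batch. Process the vertices in order of increasing height. Give each batch of $v$ to a center below $v$ that currently holds fewer than $s$ tasks.

Such a center exists. The tasks with $v_j$ in the subtree of $v$ came from centers below $v$, so their number is at most $s$ times the number of these centers. Only such tasks have been given to these centers so far, and the current batch has not yet been placed. In the end, every center holds fewer than $2s$ tasks.

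Consider a center holding a nonempty set $B$, and put $F=\sum_{j\in B}\ell_{v_j}$. Open its node at the lowest ancestor $u$ of the center with $s\ell_u\ge F$, or at the root if there is none. Serve $j\in B$ at the higher of $v_j$ and $u$, which is an ancestor of $j$.

If $u$ is a leaf, no service vertex changes. Otherwise $s\ell_u<2F$, so $|B|\ell_u<4F$. Serving the tasks at these vertices therefore multiplies the bound (3) by at most five.

Now count the tasks of this type and size served at a vertex $v$. Each node opened at $v$ accounts for at most $2s$ of them. Any other belongs to a batch of $v$ whose node was opened at some $u$ strictly below $v$. If this batch has $\nu$ tasks, then $\nu\ell_v\le F\le s\ell_u$. In particular $\nu<s$, so there is at most one such batch. Moreover,

$$\nu\le\frac{s^2\ell_u}{s\ell_v}\le\frac{W_{ts}}{s\ell_v}.$$

We may thus take $\mu_t$ to be twice the number of tasks served, and (2) holds. At most $m_t$ nodes of type $t$ are opened, and the cost is at most ten times the bound (3).

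It remains to check the counters. Let $D^*_\kappa$ be the true number of waiting tasks in this schedule. After a step whose longest downward path has $k$ steps,

$$D_\kappa\le\Big(1+\frac1{2H}\Big)^kD^*_\kappa\le2D^*_\kappa.$$

This follows by induction. A merge preserves the factor before rounding. So does a service step, which subtracts twice as much from $D_\kappa$ as from $D^*_\kappa$, stopping at zero. Hence $D_\kappa\le2n$ throughout and $D=0$ at the end. Claim B follows.

**(5) Restoring the other costs in a linear program.** Give each transition $\omega$ a variable $\pi_\omega\ge0$. The variables of the last step must sum to one. For every other step and every state, require that the following two sums of variables be equal:

- the sum over the step's transitions that output the state;
- the sum over its parent's transitions that receive the state from this step.

A solution defines a random run. Choose the last transition according to $\pi$ and move downward. At each step, choose among the transitions with the required output, in proportion to $\pi$. By induction, every $\omega$ is chosen with probability $\pi_\omega$. In particular, the probability $p_{j\kappa}$ that task $j$ chooses category $\kappa$ is a variable of its start step.

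Add variables $x_{j\kappa a}\ge0$, for *anchors* $a\in T$, with $\sum_ax_{j\kappa a}=p_{j\kappa}$. Put $G=\log N+3$. Minimize $\Lambda=\Pi+GX+NY$, where

$$
\begin{aligned}
\Pi&=\sum_\omega\pi_\omega\operatorname{cost}(\omega),\\
X&=\sum_{j,\ \kappa=(t,\sigma),\ a}x_{j\kappa a}(e_{jt}+\sigma I_{ja}),\\
Y&=\sum_{i<j}c_{ij}\|x_i-x_j\|_1.
\end{aligned}
$$

Here $x_j$ is the vector indexed by the pairs $(\kappa,a)$. This linear program has $n^{O(r)}$ variables and constraints.

An optimal assignment $Z^*$ gives a feasible solution. Use the run of Claim B, and give the tasks of each node the common anchor obtained by applying Lemma 1(a) to $I$. Then $X\le e(Z^*)+2bI(Z^*)$ and $Y\le2c(Z^*)$. Both $Gb$ and $N$ are $O(r\log n)$. By Fact 3, the optimal value, averaged over the tree, therefore satisfies

$$
\mathbb E\,\Lambda\le O(r\log n)\,\mathrm{OPT}+20n. \tag{4}
$$

From now on, fix the tree and an optimal solution of polynomial bit length.

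**(6) Grouping the tasks by majority votes.** Draw $\xi$ uniformly from $[0,1)$, generating its bits as needed. Put $\tau_g=2^{\xi-g}$ for integers $g\ge0$. When $p_{j\kappa}>0$, let $g_{j\kappa}=\lfloor\xi-\log p_{j\kappa}\rfloor$, so that

$$p_{j\kappa}\le\tau_{g_{j\kappa}}<2p_{j\kappa}. \tag{5}$$

For each $\kappa$, apply Fact 2 to the vectors $(x_{j\kappa a}/p_{j\kappa})_a$ to obtain anchors $a_{j\kappa}$. The *$\kappa$-mark* of $j$ is the pair $(g_{j\kappa},a_{j\kappa})$. All tasks with $p_{j\kappa}=0$ receive one special mark, and we put $g_{j\kappa}=\infty$ for them.

Let $\Delta_\kappa=\sum_a|x_{i\kappa a}-x_{j\kappa a}|$. Then

$$
\max\{p_{i\kappa},p_{j\kappa}\}\cdot\Pr[\text{the $\kappa$-marks of $i$ and $j$ differ}]\le4\Delta_\kappa. \tag{6}
$$

To see this, write $p=p_{i\kappa}\ge p'=p_{j\kappa}$, and note that $p-p'\le\Delta_\kappa$. The case $p'=0$ is immediate. Otherwise, the first components differ with probability

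$$\min\{1,\log(p/p')\}\le2(1-p'/p)\le2\Delta_\kappa/p.$$

The normalized vectors are at distance at most $(\Delta_\kappa+p-p')/p\le2\Delta_\kappa/p$, which bounds the probability that the anchors differ. This proves (6).

The *level-$g$ profile* of task $j$ lists the categories with $g_{j\kappa}<g$, together with their marks. Tasks with equal level-$g$ profiles form a *level-$g$ group*. These partitions become finer as $g$ increases, and rare categories enter the profiles late.

Independently of the marks, sample a run as in step (5). Let $\kappa_j$ be the category of task $j$ in that run. For a group $Q$ at a given level, let $Q^+$ consist of the members $j$ for which $\kappa_j$ appears in the common profile. Call $Q$ *settled* if $|Q^+|\ge|Q|/2$.

Condition on the marks. Every category missing from the level-$g$ profile of $j$ has $p_{j\kappa}\le\tau_g$. By Markov's inequality, every level-$g$ group therefore satisfies

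$$\Pr[Q\text{ is not settled}]\le2N\tau_g. \tag{7}$$

The *final group* of a task is the settled group of lowest level containing it. It exists, because all groups are settled once $g$ exceeds every finite $g_{j\kappa}$. That level is bounded in terms of the bit length of the solution, so it is reached within the stated time. Since the groups are nested, the final groups form a partition $\mathcal Q$.

*Claim C. $\mathbb E\,c(\mathcal Q)\le16NY$.*

Fix tasks $i,j$ and condition on the marks. If all their marks agree, they are never separated. Otherwise, among the categories on which their marks differ, choose $\kappa$ minimizing $g=\min\{g_{i\kappa},g_{j\kappa}\}$. The two tasks lie in the same level-$g$ group, and their final groups can differ only if that group is not settled. By (5) and (7), this has probability at most $4N\max\{p_{i\kappa},p_{j\kappa}\}$.

Bound this quantity by its sum over all categories with differing marks, and average over the marks using (6). The separation probability is at most $16N\|x_i-x_j\|_1$, which proves Claim C.

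**(7) Constructing and evaluating the assignment.** Obtain $Z^0$ from the sampled run by Claim A, and take $\mathcal P$ from Fact 1. For each nonempty intersection $P\cap Q$, where $P\in\mathcal P$ and $Q\in\mathcal Q$, independently choose a uniformly random *leader* $l\in Q^+$. Place all of $P\cap Q$ on node $z^0_l$.

The resulting assignment $Z$ uses only nodes of $Z^0$, and

$$c(Z)\le c(\mathcal P)+c(\mathcal Q). \tag{8}$$

Write $l(i)$ for the leader of task $i$. Given the marks and the run, every task leads at most two tasks in expectation, since $|Q|\le2|Q^+|$.

*Claim D. Given the marks, $\Pr[\kappa_{l(i)}=\kappa]\le4Gp_{i\kappa}$.*

The category of the leader appears in the profile of the final group of $i$. Thus the event is impossible if $p_{i\kappa}=0$. Otherwise, put $\gamma=g_{i\kappa}$. The event requires the final group to have level $\gamma+1+k$ for some $k\ge0$. Fix $k$, and let $Q$ be the group of $i$ at that level. We bound in two ways the probability that $Q$ is final and the leader has category $\kappa$.

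First, every $j\in Q$ has $g_{j\kappa}=\gamma$, and hence $p_{j\kappa}\le\tau_\gamma$. The probability is therefore at most

$$\mathbb E\,\frac{2\,|\{j\in Q:\kappa_j=\kappa\}|}{|Q|}\le2\tau_\gamma.$$

Second, the group of $i$ at level $\gamma+k$ must not be settled. By (7), this has probability at most $2N2^{-k}\tau_\gamma$. Summing the smaller bound over $k$ gives

$$2\tau_\gamma\sum_{k\ge0}\min\{1,N2^{-k}\}\le2G\tau_\gamma\le4Gp_{i\kappa},$$

which proves Claim D.

We now bound the execution and intranode costs. Condition on the marks and the run, and let $\rho_{iq}=\Pr[z_i=q]$. Claim A and the bound on the number of tasks led give $\sum_i\rho_{iq}\le24s_q$. Pairs inside parts of $\mathcal P$ contribute at most $I(\mathcal P)$. Tasks in different parts are placed independently, so Lemma 1(b) bounds their contribution on each node. Removing the conditioning, we obtain

$$
\mathbb E[e(Z)+I(Z)]\le I(\mathcal P)+24\,\mathbb E\sum_i\big(e_{i,t(z_i)}+s_{z_i}I_{i,o_{z_i}}\big). \tag{9}
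$$

For $\kappa=(t,\sigma)$ with $p_{j\kappa}>0$, put $w_{j\kappa}=e_{jt}+\sigma I_{j,a_{j\kappa}}$. By the distribution of the anchors,

$$\sum_{j,\kappa}p_{j\kappa}\,\mathbb E\,w_{j\kappa}=X.$$

Suppose $i$ has leader $l$, of category $\kappa=(t,\sigma)$, and put $q=z^0_l$. Node $q$ has type $t$ and $s_q\le\sigma$. Since $\kappa$ appears in their common profile, $i$ and $l$ have the same $\kappa$-anchor $a$. The triangle inequality along $i,a,l,o_q$ gives

$$e_{it}+s_qI_{i,o_q}\le w_{i\kappa}+w_{l\kappa}+s_qI_{l,o_q}.$$

Sum over $i$ and take expectations. The three terms on the right are bounded as follows.

- The first contributes at most $4GX$, by Claim D, since $w_{i\kappa}$ depends only on the marks.
- The second contributes at most $2\,\mathbb E\sum_lw_{l\kappa_l}=2X$, since the run and the marks are independent.
- The third contributes at most $2\Pi$, by Claim A.

Together with (8), (9), and Claim C, this yields

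$$
\begin{aligned}
\mathbb E\,C(Z)&\le c(\mathcal P)+I(\mathcal P)+16NY+24\big((4G+2)X+2\Pi\big)\\
&\le c(\mathcal P)+I(\mathcal P)+120\Lambda.
\end{aligned}
$$

Averaging over the tree and applying Fact 1 and (4) proves (1). All computations take expected time polynomial in the size of the linear program. □

## 5. Discussing the Assumptions

Neither hypothesis of Theorem 3 can simply be removed. The following reductions are the standard ones for coloring and list coloring [18, 19].

**Theorem 4.** *Deciding whether $\mathrm{OPT}=0$ is NP-complete in each of the following cases, even when $c=0$ and all costs lie in $\{0,1\}$:*

*(a) there are three identical nodes, and $I$ is arbitrary;*

*(b) $I$ is metric, and the number of types is part of the input.*

*Proof.* Membership in NP is clear. For (a), let $e=0$ and let $I$ be the adjacency matrix of a graph. The assignments of cost zero are its proper 3-colorings.

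For (b), take a 3-CNF formula and create one node, of its own type, for each literal. Each variable gives a task that is free to execute on its two literals. Each clause gives a task that is free to execute on the literals it contains. All other execution costs are 1. Put $I_{ij}=1$ between a variable task and a clause task, and $I_{ij}=0$ otherwise. This cost is metric.

Regard the literal occupied by a variable task as false. An assignment of cost zero exists exactly when the variable tasks can be placed so that every clause has a true literal. □

In both cases, no polynomial-time algorithm has a finite ratio unless P = NP, or RP = NP for randomized algorithms. In (b), $r$ is twice the number of variables. The randomized exponential time hypothesis therefore excludes a finite ratio in time $2^{o(r)}$ times a polynomial.

These instances satisfy $I_{ij}\ge c_{ij}$, so [1, Theorem 4] cannot hold unless P = NP. The network used there has arcs of gain $n-1$. Its integral flows do represent assignments, but polynomial algorithms for generalized flows return fractional solutions.

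The freedom in the internode costs also lets Theorem 3 cover some nonmetric intranode costs. One example is the product model $I_{ij}=a_ia_j$, where $a_i$ is the demand of task $i$ for a shared resource.

**Corollary 5.** *Suppose that $I_{ij}=a_ia_j\delta_{ij}$ for a given metric $\delta$ and given positive integers $a_i\le n^{O(1)}$. For fixed $r$, the NTAP has a randomized polynomial-time $O(\log n)$-approximation.*

*Proof.* Replace task $i$ by $a_i$ copies, with intranode cost $\delta_{ij}$ between copies of $i$ and $j$. One copy carries the original execution and internode costs. Join the copies of each task by an internode cost exceeding the sum of all original costs times the ratio of Theorem 3 for the enlarged instance. Any assignment within that ratio keeps the copies together, and then its cost equals that of the corresponding original assignment. □

## 6. Conclusions

We have shown that (1) the NTAP has a randomized polynomial-time $O(\log n)$-approximation for metric intranode costs and a fixed number of node types, (2) the same ratio holds for any number of types when the intranode cost is uniform, and (3) dropping either assumption in (1) makes approximation within any finite ratio NP-hard. Neither algorithm restricts the communication graph or uses extra nodes.

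We do not prove that the logarithmic ratio is optimal, and the linear program of Theorem 3 is too large for direct practical use. It remains open whether its running time can be reduced to $f(r)$ times a fixed polynomial.
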